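# Conditioning on the Nearest-Neighbor Graph Leaves No Power for Exact Post-Clustering Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Many clustering methods see the data only through a $k$-nearest-neighbor graph. A test that conditions on this graph is valid whichever of these methods is used, and it never has to rerun the clustering. Nakamura (2026) studied such a test for spectral clustering and found reduced but substantial power on 30 observations. We ask how much of that power survives in large samples.

We show that none survives as the number of neighbors grows. Consider $n$ observations from a fixed spherical Gaussian mixture in dimension $d\ge3$, with $k_0\le k\le n^{1/(d+2)}$. Let any function of the graph select two clusters of size proportional to $n$. Then every test that is exact given the graph has power at most $\alpha+C(\log k)/k+o(1)$, however far apart the centers are. The cause is geometric: the clusters cannot be translated relative to each other by more than $O_P(1/(nk))$ without changing the graph. This order is optimal when $k\gg\log n$. The proof assumes no eigengap, stability, or consistency of the clustering.

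## 1 Introduction

An analyst who has clustered a dataset usually wants to know whether the clusters have different means. Selective inference answers this by conditioning on the selection of the clusters. Conditioning on more than that remains valid and is often easier to compute, but it discards information (Fithian et al., 2014).

Exact tests are available for hierarchical clustering (Gao et al., 2024), $k$-means (Chen and Witten, 2023), clustering pipelines (Miyata et al., 2026), and unknown covariance (Chen and Gao, 2026); see Neufeld et al. (2026) for a review. These papers assess power mainly by simulation. On the theoretical side, Kivaranovic and Leeb (2021) show that truncation can give confidence intervals of infinite expected length. The preprint *Poisson Geometry of Selective Inference in Proportional Dimensions* is closest to our conclusion. It bounds power by $\alpha+o(1)$ for regression tests that condition on active signs, over a range of alternatives in proportional dimensions. In geometry, Terada and von Luxburg (2014) show that sufficiently dense nearest-neighbor graphs asymptotically determine the sample up to similarity. Our question needs an accuracy finer than $1/n$, along a direction chosen by the graph itself.

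Nakamura (2026) observed that spectral clustering on an unweighted graph is constant between the finitely many graph changes along the selective path. This gives two tests. The *matched* test reruns the clustering at each graph state. The *graph-conditioned* test keeps only the observed state. With $n=30$, $k=5$ and separation 4, their reported powers in the balanced design are $0.832$ and $0.418$. The second test has a further attraction: it protects any analysis of the graph, including community detection and informal tuning. One might hope that this protection costs only a constant factor in efficiency. We show that **in large samples with growing $k$, it costs all power above the nominal level.**

**Contributions.**

1. **Rigidity theorem.** The graph fixes the relative position of any two large clusters selected from it to within $O_P(1/(nk))$ (Theorem 3).
2. **Sharpness.** A simple selection rule attains this order (Proposition 4).
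3. **Loss of power.** Every exact graph-conditioned test, global or feature-wise, has limiting power within $C(\log k)/k$ of its level (Theorem 5).
4. **No universal test.** The same bound holds for any test that is exact for all graph-based selection rules at once (Corollary 6).

## 2 Setup and graph-conditioned tests

**Model.** The matrix $X\in\mathbb R^{n\times d}$ has independent rows $x_i\sim N(\mu_i,I_d)$, the known scale being set to one. Validity is required for arbitrary means. Power is evaluated under the following assumption.

**Assumption 1 (Fixed mixture).** The dimension $d\ge3$ is fixed, and every $\mu_i$ belongs to a fixed finite set of centers, of diameter $\delta$.

**Graph.** Let $d_{uv}=\|x_u-x_v\|$. Write $u\to v$ if $v$ is among the $k$ nearest neighbors of $u$, with ties broken by index. Let $r_u$ be the distance to the $k$th neighbor. As in Nakamura (2026), $G(X)$ joins $u$ and $v$ when $u\to v$ or $v\to u$.

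**Target-selection rule.** A *graph rule* is any map that sends a graph on $\{1,\dots,n\}$ either to two disjoint nonempty sets $C_a,C_b$ or to "no report". Nakamura's spectral pipeline with the two-largest-clusters rule is an example. For fixed $\beta>0$, let $E_\beta$ be the event that a pair is reported and both sets have at least $\beta n$ elements.

**Contrast and perturbation.** Put $\nu_i=\mathbf 1(i\in C_a)/|C_a|-\mathbf 1(i\in C_b)/|C_b|$. The null hypothesis is $\nu^\top\mu=0$. For $w\in\mathbb R^d$, let $X^w$ have rows
$$x_i+a_iw,\qquad a_i=\nu_i/\|\nu\|^2 .$$
This adds $w$ to the difference of cluster means and fixes the projection $U$ of $X$ orthogonal to $\nu$. We call $C_a$, $C_b$ and the remaining indices the three *groups*. On $E_\beta$, indices in different groups satisfy $\beta\le|a_u-a_v|\le1$. Define
$$\Delta=\sup\{\|w\|:G(X^w)=G(X)\}.$$

**Definition 2 (Exact given the graph).** A test $\psi(X)\in[0,1]$ is *exact given the graph* at level $\alpha$ if $\mathbb E_\mu[\psi\mid G=g]=\alpha$ for every graph $g$ of positive probability on which a pair is reported, and every $\mu\in\mathbb R^{n\times d}$ with $\nu^\top\mu=0$.

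The graph-conditioned truncated-$\chi$ and truncated-normal tests satisfy this definition. Their truncation sets lie within $\Delta$ of the observed statistic.

## 3 The rigidity theorem

**Theorem 3 (Rigidity).** Under Assumption 1, there are constants $C,k_0$ and a sequence $\epsilon_n\to0$, depending only on $d$, $\beta$ and the centers, with the following property. For $k_0\le k\le n^{1/(d+2)}$, every graph rule, and every $t>0$,
$$\mathbb P(E_\beta,\ \Delta>t)\le\frac{C}{nkt}+\epsilon_n .$$

*Proof sketch.* Neighborhoods have radius about $h=(k/n)^{1/d}$. At least of order $nh$ vertices lie that close to another group. Each has a gap of about $h/k$ between its $k$th and $(k+1)$st neighbor distances, so the smallest such gap should be about $1/(nk)$.

The difficulty is that the rule might choose the groups so as to avoid small gaps. We first show that every partition cuts many gaps of size $O(h/k)$. We then show that many of these can be closed by moving a bounded number of points without changing the graph, so the rule cannot detect the move. A change of variables shows that some gap is nearly closed already. The supplement gives the full proof. ∎

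**Proposition 4 (Sharpness).** Suppose also that $k/\log n\to\infty$ and that $\beta$ is sufficiently small. There are $c>0$ and graph rules such that $\mathbb P(E_\beta,\ \Delta\ge c/(nk))\ge1/2$ for all large $n$.

The proof is in Section S1.6.

## 4 The power of graph-conditioned tests

**Theorem 5 (Loss of power).** In the setting of Theorem 3, every test that is exact given the graph satisfies
$$\big|\mathbb E[\psi\mathbf 1_{E_\beta}]-\alpha\,\mathbb P(E_\beta)\big|\le C\,\frac{\log k}{k}+\epsilon_n .$$
In particular, if $k\to\infty$ and $\mathbb P(E_\beta)$ is bounded below, the power given $E_\beta$ tends to $\alpha$.

*Proof.* Fix $g$, and hence $\nu$. Given $G=g$, the null laws form a full exponential family with sufficient statistic $U$. This statistic is complete, so the null expectation of $\psi$ given $(G,U)$ is $\alpha$ almost surely (Lehmann and Romano, 2005, Section 4.3).

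Given $(G,U)$, the true law of $Z=\nu^\top X$ has density proportional to $e^{\vartheta\cdot Z}$ with respect to its null law, where
$$\vartheta=\nu^\top\mu/\|\nu\|^2,\qquad \|\vartheta\|\le n\delta/4.$$
Both laws live on a set of diameter at most $2\Delta$. Their density ratio is therefore at least $e^{-n\delta\Delta/2}$, and their total variation distance is at most $\min(1,n\delta\Delta/2)$. The laws coincide if $\delta=0$. Otherwise Theorem 3 gives
$$\mathbb E\big[\mathbf 1_{E_\beta}\min(1,n\delta\Delta/2)\big]\le\int_0^1\min\Big(1,\frac{C\delta}{ky}\Big)\,dy+\epsilon_n,$$
which proves the claim. ∎

**Corollary 6 (No universal test).** Suppose that tests $\psi_{A,B}$, indexed by pairs of sets, have null rejection probability exactly $\alpha$ given that $(A,B)$ is selected, for every graph rule. Then $\psi_{C_a,C_b}$ obeys the bound of Theorem 5 for every graph rule.

*Proof.* Apply the hypothesis to the rule that reports $(A,B)$ on a single graph $g$ and reports nothing otherwise. This gives Definition 2. ∎

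**Remark 7 (Uniformity under the alternative).** Theorem 5 holds for every $\alpha$. Under the conditions of its last sentence, the graph-conditioned $p$-value is asymptotically uniform even when the selected clusters track well-separated mixture components.

## 5 Discussion

**Conditioning and power.** Nakamura's matched test spends its eigendecompositions on graphs other than the observed one. Corollary 6 shows that an exact test must use some such knowledge of the selection rule if it is to keep power as $k$ grows. Changing the test statistic cannot help.

**Different targets.** Data thinning (Neufeld et al., 2024) also protects arbitrary downstream analyses, but it builds the graph from a noisy copy of the data. Its power tends to one whenever the selected clusters are large and their mean difference is bounded below.

**Assumptions and limitations.** The constants depend on the centers and are not numerically useful, so the theorem is compatible with good power at small $k$ and large separation. We do not cover $d\le2$, growing dimension, $\varepsilon$-graphs, or clusters of size $o(n)$. The upper bound on power extends to conservative tests that are valid given $(G,U)$. We make no claim about other conservative tests or about the matched test.

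## 6 Conclusion

An unweighted nearest-neighbor graph fixes the mean difference between large selected clusters to order $1/(nk)$. Distinguishing a fixed alternative from the null requires room of order $1/n$. Exact tests that condition on the graph therefore lose their power as $k$ grows, whichever algorithm produced the clusters.

## References

- Bollobás, B. and Leader, I. (1991). Edge-isoperimetric inequalities in the grid. *Combinatorica* 11.
- Chen, Y. T. and Gao, L. L. (2026). Selective inference for clustering under unknown covariance. arXiv:2610.17458.
- Chen, Y. T. and Witten, D. (2023). Selective inference for k-means clustering. *JMLR* 24.
- Chung, F., Graham, R. and Wilson, R. (1989). Quasi-random graphs. *Combinatorica* 9.
- Deuschel, J.-D. and Pisztora, Á. (1996). Surface order large deviations for high-density percolation. *Probab. Theory Related Fields* 104.
- Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.
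- Gao, L. L., Bien, J. and Witten, D. (2024). Selective inference for hierarchical clustering. *JASA* 119.
- Kivaranovic, D. and Leeb, H. (2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints. *JASA* 116.
- Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.
- Lehmann, E. and Romano, J. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.
- Miłoś, P. and Peled, R. (2015). Delocalization of two-dimensional random surfaces with hard-core constraints. *Comm. Math. Phys.* 340.
- Miyata, Y., Shiraishi, T., Nishino, S. and Takeuchi, I. (2026). Statistical testing framework for clustering pipelines by selective inference. arXiv:2603.18413.
- Nakamura, N. (2026). Exact selective inference for spectral clustering via piecewise-constant graph perturbation. arXiv:2611.04995.
- Neufeld, A., Dharamshi, A., Gao, L. L. and Witten, D. (2024). Data thinning for convolution-closed distributions. *JMLR* 25.
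- Neufeld, A., Perry, R. and Witten, D. (2026). Inference conditional on selection: a review. arXiv:2604.09779.
- *Poisson Geometry of Selective Inference in Proportional Dimensions*. arXiv:2612.41785.
- Richthammer, T. (2007). Translation-invariance of two-dimensional Gibbsian point processes. *Comm. Math. Phys.* 274.
- Terada, Y. and von Luxburg, U. (2014). Local ordinal embedding. *ICML*.
- Timár, Á. (2013). Boundary-connectivity via graph theory. *Proc. Amer. Math. Soc.* 141.

# Supplementary Material

## S1 Expanded Proofs and Technical Details

### S1.1 Notation and standard facts

Sections S1.1–S1.3 concern a Poisson process $\mathcal P$ on $\mathbb R^d$ of intensity $\lambda=k/\omega_d$, where $\omega_d$ is the volume of the unit ball. Points are identified with their positions. Let $\mathbb B_r$ be the ball of radius $r$ about the origin, and put $V=\mathcal P\cap\mathbb B_2$. Let $\rho_j(x)$ be the $j$th smallest distance from $x$ to $\mathcal P$, so that $r_u=\rho_{k+1}(u)$.

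Limits are taken as $k\to\infty$ with all other parameters fixed. Constants $c,C$ depend only on $d$ unless stated otherwise. We use four facts.

**(F1) Mecke formula** (Last and Penrose, 2017, Chapter 4). The expected sum of a nonnegative function over $m$-tuples of distinct points equals $\lambda^m$ times the integral of its expectation with those points added to $\mathcal P$.

**(F2) Uniform law of large numbers.** In a bounded region, counts divided by $\lambda$ converge in probability to volumes. The convergence is uniform over Boolean combinations of a bounded number of balls and half-spaces, since these form a VC class.

**(F3) Regularity.** Put $\tau=k^{-9/20}$ and fix an integer $R\ge10$. Let $\mathcal R$ be the event that
$$|\rho_j(x)-1|\le\tau,\qquad \rho_{j+1}(x)-\rho_j(x)\le(\log k)^2/k$$
for all $x\in\mathbb B_{10R}$ and $|j-k|\le10R$. Chernoff bounds and empty-shell probabilities, applied on a net of mesh $k^{-2}$, give $\mathbb P(\mathcal R)\to1$.

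**(F4) Two shells.** Under Lebesgue measure, the distances $(p,q)$ to two points at distance $D$ have density
$$\mathcal J(p,q,D)=c_d\,pq\,y^{d-3}/D.$$
Here $y$ is the height of the triangle with base $D$ and sides $p,q$, and $\mathcal J=0$ if no such triangle exists. This follows from cylindrical coordinates. Since $d\ge3$, we have $\mathcal J\le C/D$ for $p,q\le2$.

### S1.2 Near-ties across an arbitrary partition

Fix a positive integer $L$. Call $(u,v)$ an *inner tie* if $0<r_u-d_{uv}<L/k$, and an *outer tie* if $0<d_{uv}-r_u<L/k$. We say that $u$ *owns* the tie.

For $E\subset V^2$, let $\mathsf I(E)$ and $\mathsf O(E)$ be the numbers of inner and outer ties in $E$, multiplied by $k/(L\lambda^2)$. For $0<\gamma<1/8$, put
$$K(x)=\gamma^{-1}\mathbf 1\{1+\gamma<\|x\|\le1+2\gamma\},\qquad \mathsf K(E)=\lambda^{-2}\sum_{(u,v)\in E}K(u-v).$$
By (F2), we may assume that $ck\le|V|\le Ck$ and that $\lambda^{-1}\sum_{v\in V}K(x-v)\le C$ for all $x$.

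The first lemma uses the four-cycle counting idea of Chung, Graham and Wilson (1989).

**Lemma S1 (Equidistribution of ties).** Given $\epsilon>0$ and $L\ge L_0(\epsilon)$, there is $\gamma$ such that the following hold with probability at least $1-Ce^{-L}-o(1)$.

(a) For all $A,B\subset V$, both $\mathsf I(A\times B)$ and $\mathsf O(A\times B)$ are within $\epsilon$ of $\mathsf K(A\times B)$.

(b) Every $A\subset V$ owns at most $5dL|A|+k$ inner ties.

*Proof.* We treat inner ties and note the one change needed for outer ties. Write $\rho=\rho_{k+1}$ and define
$$\zeta_v(x)=\frac kL\,\mathbf 1\{0<\rho(x)-\|x-v\|<L/k,\ |\rho(x)-1|\le\tau\}.$$
Put $g_v=\zeta_v-K(\cdot-v)$ and $F_B=\lambda^{-1}\sum_{v\in B}g_v$. On $\mathcal R$,
$$\mathsf I(A\times B)-\mathsf K(A\times B)=\lambda^{-1}\sum_{u\in A}F_B(u).\tag{S1}$$

*Degrees.* Let $T(x)$ count the points $v$ with $\zeta_v(x)\ne0$. Given $\rho(x)$, this count is binomial (Poisson for outer ties) with mean at most $2dL$. The same holds if $x$ is added to $\mathcal P$. Hence $\mathbb E(T(x)-5dL)_+\le\mathbb Ee^{T(x)-5dL}\le e^{-dL}$. By (F1) and Markov's inequality, except with probability $Ce^{-L}$,
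$$\int_{\mathbb B_2}(T-5dL)_+\le1,\qquad\sum_{u\in V}(T(u)-5dL)_+\le k.\tag{S2}$$
This proves (b).

*An integral bound.* Partition $\mathbb B_2$ into a fixed number of sets $Q$ of positive volume and diameter at most $1/4$. Fix $Q$ and put
$$\Xi=\lambda^{-2}\sum_{v\ne v'\in\mathcal P}\Big(\int_Qg_vg_{v'}\Big)^2.$$
By (F1), $\mathbb E\Xi$ is the integral of $\mathbb E[g_v(x)g_{v'}(x)g_v(x')g_{v'}(x')]$ over $x,x'\in Q$ and added points $v,v'$. Expand the product into 16 signed terms.

Suppose a term has $i\ge1$ factors $\zeta$ at $x$. A point in the support of $K(x-\cdot)$ lies beyond $1+\tau$ and does not affect $\rho(x)$. Thus the term is unchanged if $\rho(x)$ is replaced by $\rho_{k+1-i}(x)$ computed without $v,v'$. For outer ties the index stays $k+1$. The same applies at $x'$.

The integrals over $v$ and $v'$ now factor. Each is an average of $\mathcal J(p,q,\|x-x'\|)$ over values $p,q$ within $2\gamma$ of 1. The remaining indicators have probability tending to one. The signs of the 16 terms sum to zero, and $\|x-x'\|^{-2}$ is integrable. Dominated convergence therefore gives
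$$\lim_{\gamma\to0}\limsup_k\mathbb E\Xi=0.$$
Choose $\gamma$ so that $\Xi\le L^{-2}$ except with probability $e^{-L}+o(1)$. By Cauchy–Schwarz and (S2), for every $B\subset V$,
$$\int_QF_B^2\le\lambda^{-2}\sum_{v\in V}\int_Qg_v^2+\frac{|V|}{\lambda}\sqrt\Xi\le\frac CL.\tag{S3}$$

*From integrals to sums.* Condition on $\mathcal P\setminus Q$ and on the number of points in $Q$. This determines the functions $F_B$ on $Q$. Indeed, points of $Q$ lie strictly inside every relevant sphere, and $g_v=0$ on $Q$ for $v\in Q$. The points in $Q$ remain independent and uniform.

Under (S3), the probability that for some $B$ more than $\epsilon'k$ of these points satisfy $|F_B|>\epsilon'$ is at most
$$2^{Ck}\big(C/(L\epsilon'^2)\big)^{\epsilon'k}.$$
This tends to zero for large $L$. At the exceptional points use $|F_B|\le C(1+T/L)$ and (S2). Summing over $Q$ bounds (S1) in absolute value by $C\epsilon'+C/L$, which proves (a). ∎

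**Lemma S2 (Ties between groups).** Given $b>0$, there are $c_*>0$ and $L_0$ such that, for $L\ge L_0$, the following holds with probability at least $1-Ce^{-L}-o(1)$.

Partition $V$ in any way into three groups such that the first group and its complement each have at least $bk$ points in $\mathbb B_{1/2}$. Then there are subsets $A,B$ of two different groups with these properties.

(a) $r_u\ge r_v+k^{-2/3}$ for all $u\in A$ and $v\in B$.

(b) For every unit vector $e$, at least $c_*k$ points $u\in A$ own an inner tie $(u,v)$ and an outer tie $(u,v')$ with $v,v'\in B$ and $(v-v')\cdot e\ge c_*$.

(c) Any motion of the points that translates $A$ and $B$, with relative translation of norm at least $k^{-3/4}$, changes the graph.

*Proof.* **Step 1: two properties of $\mathsf K$.** Put $K_2(v,v')=\lambda^{-1}\sum_{u\in V}K(u-v)K(u-v')$ and $D=\|v-v'\|$. By (F2) and (F4), $K_2\le C\min(1/D,1/\gamma)$.

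Also $K_2\ge c$ for $v,v'\in\mathbb B_{1/2}$. To see this, note that $\mathcal J\ge c/D$ when $|p-q|\le D/2$, which holds on a fraction at least $c\min(1,D/\gamma)$ of $[1+\gamma,1+2\gamma]^2$. None of these constants depends on $\gamma$.

Let $W$ be the first group. Sum $K_2(v,v')$ over $v\in W$ and $v'\in V\setminus W$. Each intermediate point $u$ is separated by $W$ from one of $v,v'$, so
$$\mathsf K(W\times(V\setminus W))\ge cb^2.\tag{S4}$$

Next let $A_1,\dots,A_J$ be disjoint and let $|B_i|\le Ck/J$. Splitting at distance $J^{-1/d}$ and using (F2) gives $\lambda^{-2}\sum_{v,v'\in B_i}K_2(v,v')\le CJ^{-2+1/d}$. Two applications of Cauchy–Schwarz yield
$$\sum_i\mathsf K(A_i\times B_i)\le CJ^{-1+1/(2d)}\sum_i(|A_i|/\lambda)^{1/2}\le CJ^{-1/3}.\tag{S5}$$

**Step 2: bins.** Sort $V$ by some function and cut it into a fixed number $J$ of consecutive bins whose sizes differ by at most one. We claim that, with probability tending to one, points whose bin indices differ by at least two have values differing by at least

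- $c/J$, for every function $v\mapsto v\cdot e$ with $\|e\|=1$;
- $k^{-3/5}$, for every function $v\mapsto r_v^2-2v\cdot w$ with $w\in\mathbb R^d$.

A whole bin lies between the two points, so the first statement follows from (F2).

If the second fails, there are at least $c_Jk^{d+2}$ tuples $(v_1,\dots,v_{d+2})$ on which $r^2$ is within $k^{-3/5}$ of an affine function. For each tuple choose a unit vector $(t_i)$, depending only on the positions, with $\sum t_i=0$ and $\sum t_iv_i=0$. The tuples in question satisfy $|\sum t_ir_{v_i}^2|\le Ck^{-3/5}$.

For fixed distinct added points, the central limit theorem for Poisson counts shows that $\sqrt k(r_{v_i}^2-1)_i$ has a Gaussian limit. Its covariance is proportional to the Gram matrix of the indicators of the unit balls about the $v_i$. These indicators are linearly independent, so the last inequality has probability tending to zero. By (F1) and dominated convergence, the expected number of such tuples is $o(k^{d+2})$. Markov's inequality proves the claim.

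**Step 3: the sets $A,B$.** By (S4), the product of some two groups has $\mathsf K$-weight at least $c_1=c_1(b)>0$. Bin by $r^2$, with $J$ so large that pairs in equal or adjacent bins have weight at most $c_1/2$, by (S5). Some product of nonadjacent bins, intersected with the two groups, then has weight at least $c_2=c_1/(2J^2)$. Since $\mathsf K$ is symmetric, we may call it $A\times B$ with the larger radii in $A$. Step 2 gives (a).

**Step 4: comparing inner and outer ties.** Take any ordering of $V$, cut into $J'$ bins, and let $B_i$ be the part of $B$ in bin $i$. Let $A_i$ consist of the points of $A$ whose lowest outer tie into $B$ lies in bin $i$. Use $i=J'+1$ for points with no such tie.

Since $\mathsf O(A_i\times\bigcup_{j<i}B_j)=0$, Lemma S1 and (S5) give
$$\sum_i\mathsf I\Big(A_i\times\bigcup_{j\le i+1}B_j\Big)\le2(J'+1)\epsilon+CJ'^{-1/3}.$$
Choose $J'$ and then $\epsilon$ to make this at most $c_2/8$. Thus, apart from $\mathsf I$-weight $c_2/8$, every inner tie $(u,v)\in A\times B$ has an outer tie $(u,v')\in A\times B$ with $v'$ at least two bins below $v$.

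Exchanging the two coordinates in this argument gives the same statement for an outer tie $(u',v)\in A\times B$ with $u'$ at least two bins below $u$. The total weight is $\mathsf I(A\times B)\ge7c_2/8$.

For (b), order by $v\cdot e$. We obtain at least $cc_2Lk$ suitable inner ties. By Lemma S1(b), they have at least $c_*k$ owners once $L$ is large, with $c_*$ independent of $L$.

For (c), let $w$ be the translation of $B$ relative to $A$. Apply the first statement to the ordering by $v\cdot w$, and the second to the ordering by $r_u^2-2u\cdot w$. Some inner tie $(u,v)$ satisfies both, with points $v'$ and $u'$. By (a), $\{u,v\}$ is an edge while $\{u,v'\}$ and $\{u',v\}$ are not. By Step 2, the new distances $\tilde d$ satisfy
$$\tilde d_{uv}^2-\tilde d_{uv'}^2=2(v-v')\cdot w+O(L/k)>0,$$
$$\tilde d_{uv}^2-\tilde d_{u'v}^2=(r_u^2-2u\cdot w)-(r_{u'}^2-2u'\cdot w)+O(L/k)>0.$$
After the motion, $u\to v$ implies $u\to v'$, and $v\to u$ implies $v\to u'$. So the graph has changed. ∎

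### S1.3 Closing a gap without changing the graph

Let $r_u^v$ be the $k$th smallest distance from $u$ to the points other than $u,v$. Define
$$s(u,v)=|d_{uv}-r_u^v|,\qquad\ell(u,v)=k\min\{s(u,v),s(v,u)\}.$$
We call $\ell$ the *slack* of the pair. If $u\to v$ and $u\not\to v'$, then
$$d_{uv'}-d_{uv}\ge\max\{s(u,v),s(u,v')\}.\tag{S6}$$

On $\mathcal R$, a pair with bounded slack and $u\in\mathbb B_{9R}$ has $|d_{uv}-1|\le2\tau$ for large $k$, whatever the configuration outside $\mathbb B_{11R}$. This is immediate if $d_{uv}\le4$. If $d_{uv}>4$, the ball about $v$ of radius $d_{uv}-1$ contains a ball of radius 2 centered within distance 3 of $u$. Hence $r_v^u\le d_{uv}-1$, and the slack is at least $k$.

Let $H$ be the graph of pairs with slack at most $100L$. Given $R$ and $N$, call $u$ *tame* if the following hold.

- **(T1)** Every self-avoiding path of $R$ edges from $u$ has total slack greater than $10L$.
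- **(T2)** The point $u$ lies on no cycle of $H$ with at most $R$ edges.
- **(T3)** At most $N$ points are within $H$-distance $R$ of $u$, and every pair containing one of them has slack at least $1/N$.

**Lemma S3 (Most points are tame).** There is an integer $C_1=C_1(d)$ such that, with $R=C_1L$ and $N=N(L)$ large enough, for all large $k$,
$$\mathbb E\big[\#\{u\in V:u\text{ is not tame}\};\ \mathcal R\big]\le e^{-L}k.$$

*Proof.* Fix $m\le R+1$, positive integers $\sigma_1,\dots,\sigma_m$, and $0<\eta\le1$. Let $Z$ count self-avoiding paths $v_0,\dots,v_m$ with $v_0\in V$, with $\ell(v_{i-1},v_i)\le\sigma_i$, and with at least $q$ edges of slack at most $\eta$. We claim that
$$\limsup_k k^{-1}\mathbb E[Z;\mathcal R]\le C^m\eta^{q/2}\prod_i\sigma_i.\tag{S7}$$
We also claim that paths with a *chord* contribute zero to this limit. A chord is a pair of nonconsecutive vertices whose distance is within $2\tau$ of 1.

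These claims imply the lemma as follows.

- If (T1) fails, round the slacks up to positive integers. For $C_1\ge20$ their sum is at most $2R$, so there are at most $4^R$ choices, each with product at most $2^R$. At least $R/2$ edges have slack at most $20/C_1$. The resulting bound $(8C)^R(20/C_1)^{R/4}$ is below $e^{-R}$ for large $C_1$.
- A failure of (T2) gives a path with a chord.
- Failures of (T3) contribute at most $C(L)(N^{-1}+N^{-1/2})$, by (S7) with $q=0$ and with $q=1$, $\eta=1/N$.

It remains to prove the claims.

**Step 1: cubes.** Orient each edge $(u,v)$ so that $\ell(u,v)=ks(u,v)$, and call $u$ its *owner* and $v$ its *head*. There are $2^m$ orientations. Order the vertices so that owners precede their heads. By (F1) we integrate over added points $v_0,\dots,v_m$. From now on, $\rho_j$ is computed without them.

Fix grid cubes of side $\tau$ containing the vertices. There are $O(\tau^{-d})$ choices for the first cube and $O(\tau^{1-d})$ for each later one. Averaging over these choices makes the centers a random walk, with steps uniform among grid vectors of length within $C\tau$ of 1.

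For $\epsilon\ge\tau$, a step lands within $\epsilon$ of a given point with probability $O(\epsilon^2)$. If it starts at distance at least $\sqrt\tau$ from that point, it lands within $O(\tau)$ of the unit sphere about the point with probability $O(\sqrt\tau)$, by (F4). Hence only a fraction $O_m(\sqrt\tau)$ of the cube sequences allow a chord.

**Step 2: shells.** Suppose the cubes allow no chord. Let $u$ own $(u,v)$, and let $v'$ be its other neighbor on the path, with $d_{uv'}=\infty$ if there is none. The cubes determine the number $j$ of remaining path vertices within distance 1 of $u$. Then $r_u^v$ is the median of
$$\rho_{k-j-1}(u),\qquad\rho_{k-j}(u),\qquad d_{uv'}.$$
Put $\Gamma(u)=k(\rho_{k-j}(u)-\rho_{k-j-1}(u))$, and let $\sigma$ be the slack bound for this edge.

If $v'$ is absent or precedes $v$, then $v$ lies in one of at most three shells of width $2\sigma/k$ determined by earlier vertices. Otherwise $u$ owns both of its edges, and we call it a *source*. In that case $v$ lies in a shell of width $(\Gamma(u)+2\sigma)/k$ determined by $u$.

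If $u$ owns an edge of slack at most $\eta$, one of its heads is confined to shells of width $2\eta/k$ determined by earlier vertices. The only case to check is $r_u^v=d_{uv'}$ with $v'$ later than $v$. There we impose $|d_{uv'}-d_{uv}|\le\eta/k$ on $v'$. At least $q/2$ owners supply such a constraint, and there are at most $C^m$ cases in all.

**Step 3: volumes.** A shell of width $s$ and radius near 1 fills a fraction at most $Cs/\tau$ of a cube. The head of two edges is confined to a fraction at most $C(s/\tau)(s'/\tau)\chi$, where $\chi$ is defined as follows. Let $\theta$ be the angle at its cube center between the two adjacent centers.

- If $\sin\theta\ge C\tau$, take $\chi=1/\sin\theta$. The bound follows by using the two distances as coordinates.
- Otherwise take $\chi=k^{3/5}$. The bound follows from one shell alone, since $s'\ge2\eta/k$.

Given the earlier steps, the mean of $\chi^{3/2}$ is at most
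$$C\int_0^1\theta^{d-2-3/2}\,d\theta+Ck^{9/10}\tau^{d-1}\le C.$$
So the mean of $\prod\chi^{3/2}$ over cube sequences is at most $C^m$.

Integrate the vertices in reverse order. The powers of $\tau$ cancel, and sequences allowing no chord contribute at most
$$kC^m\eta^{q/2}\prod_i\sigma_i\cdot\operatorname{Av}\Big[\prod\chi\cdot\mathbb E\prod_{\text{sources }u}(1+\Gamma(u))\Big].\tag{S8}$$
The average is over cube sequences and over positions of the sources in their cubes.

For the other sequences, (F3) confines each head to a shell of width $O_m((\log k)^2/k)$ around radius $\rho_k(u)$. By Hölder's inequality they contribute $O_m(k(\log k)^{2m}\tau^{1/6})=o(k)$. This proves the claim about chords.

**Step 4: the gaps at the sources.** Each $\Gamma(u)$ has bounded moments of every order. This holds because $k(\rho_{j+1}^d-\rho_j^d)$ is standard exponential and $k\rho_j^d$ is Gamma distributed.

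Suppose the sources $u_i$ stay a positive distance apart. Condition on the inner radii of their gaps and on the points on those spheres. Condition also on the counts in the regions into which the spheres cut a large ball. The remaining points are then independent and uniform in their regions.

All but an arbitrarily small fraction of each sphere stays a positive distance from the other spheres. It therefore borders regions of volume bounded below, where the point density is $(1+o_P(1))\lambda$ by (F2). Requiring these parts of the adjacent outer shells to be empty gives
$$\mathbb P(\Gamma(u_i)>t_i\text{ for all }i)\le e^{-d\sum t_i}+o(1).$$
By uniform integrability, $\mathbb E\prod(1+\Gamma(u_i))\le2^m+o(1)$.

Sequences with two centers within distance $\epsilon$ form a fraction $O_m(\epsilon^2)$. By Hölder's inequality, their contribution to the average in (S8) vanishes as $\epsilon\to0$. That average thus has upper limit at most $C^m$, which proves (S7). ∎

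The next construction follows the idea of constraint-preserving deformations in Richthammer (2007) and Miłoś and Peled (2015).

**Lemma S4 (Closing a gap).** Assume $\mathcal R$, and let $k$ be large. Let a tame $u\in V$ own an inner tie $(u,v)$ and an outer tie $(u,v')$, with $r_v,r_{v'}\le r_u-k^{-2/3}$.

There are a set $S\not\ni u$ and a constant $c=c(d,N)>0$ with the following property. For $0<t\le c/k$, a set of displacements of $S$ of volume at least $c\,kt\,k^{-d|S|}$ satisfies:

(a) Every point moves by at most $3L/k$, and all neighbor lists are unchanged.

(b) The difference $d_{uv'}-d_{uv}$ becomes at most $t$.

(c) Every difference $d_{yz'}-d_{yz}$ with $y\ne u$, $y\to z$ and $y\not\to z'$ keeps at least a third of its value.

(d) In the new configuration, at most $N$ points can be reached from $u$ in at most $R$ steps of slack at most $50L$, and they include $S$.

*Proof.* Let $r^*$ be the midpoint of $\rho_{k+1}(u)$ and $\rho_{k+2}(u)$. By (T3), these two distances differ by at least $1/(Nk)$. Let $\xi,\xi'$ be the radial displacements that bring $v,v'$ to distance $r^*$ from $u$. Then $\|\xi\|+\|\xi'\|\le2L/k$.

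Let $\operatorname{dist}$ be the shortest-path distance on $\mathcal P\setminus\{u\}$ with edge lengths $\ell$. Let $S$ consist of the points at distance less than $8L$ from $v$ or $v'$ in this metric. Put $\xi_u=0$ and, for $y\ne u$,
$$\xi_y=\xi\Big(1-\frac{\operatorname{dist}(v,y)}{8L}\Big)_++\xi'\Big(1-\frac{\operatorname{dist}(v',y)}{8L}\Big)_+ .$$

By (S6), $\ell(u,v)$ and $\ell(u,v')$ are at most $2L$. By (T1), each point of $S$ is therefore joined to $u$ through $v$ or $v'$ by fewer than $R$ edges, each of slack at most $8L$. By (T2), $\operatorname{dist}(v,v')\ge8L$, so $\xi_v=\xi$ and $\xi_{v'}=\xi'$. Again by (T2), $\ell(u,y)>100L$ for $y\in S\setminus\{v,v'\}$.

Every ordered pair $(y,z)$ other than $(u,v)$ and $(u,v')$ now satisfies $\|\xi_y-\xi_z\|\le s(y,z)/4$. For pairs avoiding $u$, this is the Lipschitz property of $\operatorname{dist}$. For $(v,u)$ and $(v',u)$, use $s\ge k^{-2/3}-L/k$. For the other pairs containing $u$, either neither point moves or the slack exceeds $100L$.

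Add to each point of $S$ an arbitrary further displacement of norm at most $1/(24Nk)$. By (T3), each of these distances changes by at most $s(y,z)/3$ in total. With (S6), this gives (c) and preserves all lists except possibly that of $u$.

Seen from $u$, the points $v,v'$ are within $1/(24Nk)$ of radius $r^*$. Every other point stays on its own side of $r^*$, at least $1/(2Nk)$ away. Thus (a) and (b) hold whenever the new value of $d_{uv'}-d_{uv}$ lies in $(0,t]$. This happens for a fraction at least $ckt$ of the further displacements, and $|S|\le N$ gives the volume bound.

Finally, every slack changes by at most $12L$, so (T3) gives (d). ∎

### S1.4 A percolation lemma

This is a Peierls estimate in the style of Deuschel and Pisztora (1996). Sites are *$*$-adjacent* if their $\ell^\infty$-distance is 1. Components use nearest-neighbor adjacency unless marked with $*$. We use two published facts about the box $[M]^d$.

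- The outer boundary of a connected set, within any one component of its complement, is $*$-connected (Timár, 2013, Lemma 2).
- A set $A$ with $|A|\le M^d/2$ has at least $c|A|^{1-1/d}$ boundary edges (Bollobás and Leader, 1991).

**Lemma S5.** Given $\beta'>0$, there are $\theta,c>0$ with the following property. Suppose each site of $[M]^d$ is bad with probability at most $\theta$, and sets of sites at $\ell^\infty$-distance at least 2 are independent. With probability tending to one as $M\to\infty$, uniformly over such laws, deleting the bad sites and any set $Y$ of at most $cM^{d-1}$ further sites leaves a component with more than $(1-\beta')M^d$ sites.

*Proof.* Say that a set separates two sites if it meets every path between them, endpoints included. If the conclusion fails, the deleted set separates at least $\beta'M^{2d}$ ordered pairs. By the first fact, each such pair is separated by a single $*$-component $W$ of the deleted set. By the second, $W$ separates at most $CM^d|W|^{d/(d-1)}$ pairs. Therefore
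$$\sum_W|W|^{d/(d-1)}\ge\beta'M^d/C.\tag{S9}$$

Components with at least half their sites in $Y$ contribute at most $(2|Y|)^{d/(d-1)}$. The others contribute at most $\sum_x\sum_j j\,\mathbf 1_{A_j(x)}$, where $A_j(x)$ is the event that $x$ lies in a $*$-connected set of size $j$ that is at least half bad.

Counting such sets and choosing separated bad sites gives $\mathbb P(A_j(x))\le(C\theta^{c'})^j$, with $c'=2^{-d-1}$. Apply Chebyshev's inequality to the finitely dependent terms with bounded $j$, and Markov's inequality to the rest. The double sum is then at most
$$M^d\Big(\sum_jj(C\theta^{c'})^j+o_P(1)\Big).$$
For small $\theta$ and $c$, this contradicts (S9). ∎

### S1.5 Proof of Theorem 3

Constants may now depend on $d$, $\beta$ and the centers. Put $h=(k/n)^{1/d}$, and let $f$ be the average of the densities of the rows. Choose a fixed cube $\mathcal Q$ that contains all but $\beta n/4$ observations with probability tending to one. Near $\mathcal Q$, the function $f$ is bounded below and $\nabla\log f$ is bounded. So the local radius $h_z=(\omega_df(z))^{-1/d}h$ is comparable to $h$.

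**Step 1: many cells lie between groups.** Divide $\mathcal Q$ into *cells* of side comparable to $h$. Take them small enough that a cell with center $z$ and its neighbors lie within $h_z/2$ of $z$. Choose $b>0$ so that each cell has expected count at least $4bk$, and $bk$ times the number of cells is at most $\beta n/4$. Put $\beta'=\beta/(4\operatorname{vol}\mathcal Q)$.

For an integer $L$ to be chosen, take $R,N$ from Lemma S3. Arrange the cells in $M^d$ equal *blocks* whose side is comparable to $Rh$ and at least $22R\max_zh_z$.

Replace the number of observations from each center by an independent Poisson number with the same mean. The result is a Poisson process of intensity $nf$, which can be coupled to differ from the sample in $O_P(\sqrt n)$ points. Call the cell at $z$ *good* if this process, centered at $z$ and rescaled by $h_z$, satisfies:

- the event $\mathcal R$ and the conclusion of Lemma S2;
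- at most $c_*k/2$ points of $V$ are not tame;
- the cell contains at least $2bk$ points.

These conditions are certified by the points in $\mathbb B_{11R}$. There the rescaled intensity is $\lambda(1+O(h))$. The squared Hellinger distance from the homogeneous process is thus $O(kh^2)=O(n^{-1/d})$.

Call a block good if all its cells are. By Lemmas S2 and S3, a block is bad with probability at most $CL^de^{-L}$, plus a term tending to zero as $k,n\to\infty$. Fix $L$, and then $k_0$, so that Lemma S5 applies for large $n$.

Call a block *usable* if it is good and the sample agrees with the Poisson process on the region determining this. The number of good blocks that are not usable is $O_P(\sqrt n)$, whereas
$$M^{d-1}\ge c(n/k)^{1-1/d}\ge cn^{8/15}.$$
Since $f\le1$, Hoeffding's inequality and a union bound show that every union of at most $\beta'M^d$ blocks holds fewer than $\beta n/2$ observations, except with probability $2^{Cn/k}e^{-\beta^2n/8}$.

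Let $\mathcal G$ be the intersection of the high-probability events in this step. It does not involve the rule, and $\mathbb P(\mathcal G)\to1$ uniformly for $k$ in the stated range.

Work on $E_\beta\cap\mathcal G$. Call a cell *red* if it holds at least $bk$ points of $C_a$, and *blue* if it holds at least $bk$ other points. Call it *split* if it is red and either it or a neighbor is blue. The red cells hold at least $\beta n/2$ observations, so they meet more than $\beta'M^d$ blocks. The same holds for the blue cells.

Every cell of a usable block is red or blue. Hence a connected set of more than $(1-\beta')M^d$ usable blocks contains a split cell. Apply Lemma S5 with $Y$ the set of good blocks that are unusable or contain a split cell. It follows that
$$\text{at least }ch^{1-d}\text{ split cells lie in usable blocks.}\tag{S10}$$
Lemma S2 applies to the three groups at each of these cells.

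**Step 2: a small gap blocks small shifts.** For a unit vector $e$, define a *$(t,\kappa)$-lock in direction $e$* to be a triple $(u,v,v')$ with $u\to v$, $u\not\to v'$, $a_v=a_{v'}$, and
$$d_{uv'}-d_{uv}\le t,\qquad d_{uv'}\le h/\kappa,$$
$$\max(r_v,r_{v'})\le d_{uv}-\kappa hk^{-2/3},\qquad(a_v-a_u)(x_v-x_{v'})\cdot e\ge\kappa h .$$
We call $u$ its owner. Note that $\{u,v\}$ is an edge and $\{u,v'\}$ is not.

A $(3t,\kappa)$-lock forces $G(X^w)\ne G(X)$ whenever
$$\Big\|\frac w{\|w\|}-e\Big\|\le\frac{\kappa^2}4,\qquad\frac{6t}{\kappa^2}<\|w\|\le\frac{\kappa hk^{-2/3}}3.\tag{S11}$$
Indeed, distances and radii change by at most $\|w\|$, so $v\not\to u$ in $X^w$. The new distances satisfy
$$\tilde d_{uv}^2-\tilde d_{uv'}^2\ge\kappa h\|w\|-6th/\kappa>0.$$
Keeping the edge $\{u,v\}$ would therefore create the edge $\{u,v'\}$.

**Step 3: locks exist.** Fix $e$, put $s=h/k$, and let $t\le cs$. At each cell $z$ in (S10), apply Lemma S2(b) with direction $\operatorname{sign}(a_v-a_u)e$, and keep the tame owners. This gives at least $ckh^{1-d}=cnh$ pairs $(z,u)$. For each pair, choose the first suitable $v,v'$ in index order.

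Lemma S4, rescaled, gives a set $S$ of at most $N$ rows and a set of new positions for them, of volume at least $c(t/s)s^{d|S|}$. Every resulting matrix $X'$ has the same graph as $X$, and hence the same three groups. This is the only place where we use that the rule is a function of the graph. For a small constant $\kappa>0$, the triple $(u,v,v')$ is a $(t,2\kappa)$-lock of $X'$.

Let $F$ be the event that $E_\beta\cap\mathcal G$ holds and $X$ has no $(3t,\kappa)$-lock in direction $e$. Suppose $X'$ arises from some $X\in F$. The points have moved by $O(h/k)$. By Lemma S4(c), for large $k_0$, a $(t,2\kappa)$-lock of $X'$ with an owner other than $u$ would be a $(3t,\kappa)$-lock of $X$. No such lock exists, so $X'$ determines $u$.

Given $u$, there are boundedly many choices of $z$. For each of them there are at most $2^N$ choices of $S$, by Lemma S4(d). Given $S$, the possible original rows $X_S$ lie in a set of volume at most $Cs^{d|S|}$.

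Let $\varphi$ be the density of the data. Only boundedly many rows move, each by $o(1)$ within a bounded region, so $\varphi(X)\le2\varphi(X')$ for large $n$. Fubini's theorem gives
$$
\begin{aligned}
c\,nh\,\frac ts\,\mathbb P(F)
&\le\sum_{z,u,S}s^{-d|S|}\iint\mathbf 1\{X\in F\text{ yields }X'\text{ through }(z,u,S)\}\,\varphi(X)\,dX'_S\,dX\\
&\le C\int\varphi(X')\,dX'=C.
\end{aligned}
$$
Thus $\mathbb P(F)\le C/(nkt)$.

**Step 4: conclusion.** Apply Step 3 to each $e$ in a finite $\kappa^2/4$-net of the unit sphere. On $E_\beta\cap\mathcal G$, outside an event of probability $C/(nkt)$, the locks exclude every $w$ whose norm is in the range (S11).

A larger $w$ translates any two groups relative to each other by at least $\beta\kappa hk^{-2/3}/3$. For large $k_0$ this exceeds $h_zk^{-3/4}$, so Lemma S2(c) excludes it. Hence, for $t\le ch/k$,
$$\mathbb P(E_\beta,\ \Delta>6t/\kappa^2)\le\frac C{nkt}+\mathbb P(\mathcal G^c).$$
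For larger $t$, use the bound at $t=ch/k$, whose first term is $O(1/(nh))=O(n^{-1+1/d})$. Rescaling $t$ completes the proof. ∎

### S1.6 Proof of Proposition 4

Choose $\Lambda$ with $\mathbb P(x_1\in\mathbb B_\Lambda)\ge3/4$. Since $k/\log n\to\infty$, Chernoff bounds show that, with probability tending to one, all balls centered in $\mathbb B_{\Lambda+3}$ with radius comparable to $h$ have counts within a factor two of their means. This has two consequences.

- If $x_v\in\mathbb B_{\Lambda+2}$ and $d_{uv}\le\max(r_u,r_v)+2h$, then $d_{uv}\le Ch$. Otherwise one of the two neighbor balls would contain a ball with more than $k+1$ points.
- Two points of $\mathbb B_{\Lambda+2}$ are at graph distance at most $C(1+d_{uv}/h)$. To see this, follow a chain of small occupied balls between them.

Let rule $j$ take $C_a$ to be the vertices within graph distance $j$ of vertex 1, and $C_b$ to be the rest. Take $c_1$ small and $c_1/h\le j\le2c_1/h$. On the events above, $C_a$ lies within distance 1 of $x_1$ and contains every observation within some fixed distance of $x_1$. For small $\beta$, the event $E_\beta$ then holds for all these $j$.

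Suppose $\Delta<t\le h$. Some shift of norm $t$ then changes the neighbor list of some vertex $u$. The $k$th and $(k+1)$st neighbor distances of $u$ differ by at most $2t$, and some $v$ in the other group has $d_{uv}\le r_u+2t$. By the two consequences above, $x_u\in\mathbb B_{\Lambda+2}$, $r_u\le Ch$, and the graph distance from 1 to $u$ is within $C$ of $j$. Each such $u$ thus affects boundedly many rules.

Condition on $x_u$ and on the identities and positions of its $k$ nearest neighbors. When $r_u\le Ch$, the probability that another point lies within $r_u+2t$ is at most $Cnh^{d-1}t$. Sum over $u$ and average over the at least $c/h$ values of $j$. Some deterministic $j$ has failure probability at most $Cn^2h^dt=Cnkt$. For this rule,
$$\mathbb P(E_\beta,\ \Delta\ge t)\ge\tfrac34-Cnkt-o(1).$$
Taking $t=c/(nk)$ with small $c$ proves the proposition. ∎
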